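# The Law of the Weights of a Trained Wide Network: Training Every Layer Is Indistinguishable from Changing Only the Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Tangent Kernel (NTK) theory gives the distribution of the *predictions* of a wide trained network. The distribution of its *weights* has remained open, although the weights are what is released and reused. We determine this distribution in total variation for fully connected networks of any fixed depth with a smooth activation, trained by gradient descent on the squared loss in the NTK parameterization. At width $n$, the law of the converged weights is within $\tilde O(n^{-1/2})$ of the law of a network whose hidden layers were never trained and whose last layer is given by an explicit formula. At every stopping time, the hidden layers alone are within the same distance of their Gaussian initialization, and the exponent $1/2$ is optimal for this statement. We deduce that no algorithm can benefit from a backbone pretrained in this regime. We also obtain the density of gradient descent relative to Bayesian sampling, and show that interpolating networks of arbitrarily large width do not reveal their high-dimensional training inputs at finite precision.

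## 1 Introduction

Training maps a dataset and a random seed to a vector of weights. Anyone who receives the weights without the seed sees one sample from a distribution indexed by the data. This distribution determines what can be transferred to a new task and what can be inferred about the training set. Hyland and Tople (2019) studied it empirically and noted that no general theory of it exists. Analyses of membership inference postulate that it is a Gibbs posterior (Sablayrolles et al., 2019), and whether it is close to a Bayesian posterior has been debated largely through experiments (Mingard et al., 2021). What is the law of the weights that gradient descent returns?

Even for very wide networks, NTK theory (Jacot et al., 2018; Lee et al., 2019) does not answer this question. In coordinates where the initialization is standard Gaussian, the hidden weights move by a Euclidean distance of order one. A shift of that size can be statistically visible, and this one accounts for a constant fraction of the fit. In addition, the converged weights lie on a curved interpolation manifold, so their law has no Lebesgue density.

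We answer the question by splitting the gradient of the network into two vector fields. One moves only the last layer. The other preserves the Gaussian measure and almost preserves the network's outputs. Our contributions are as follows.

1. We show that the trained hidden layers are $\tilde O(n^{-1/2})$-close in total variation to untrained ones, uniformly over the stopping time (Theorem 1).
2. We identify the joint law of all the weights, at convergence and under early stopping (Theorem 2). The bounds are non-asymptotic and free of the input dimension.
3. We derive consequences for transfer learning, Bayesian sampling and data reconstruction (Section 5).

## 2 Related Work

**Kernel view of neural networks.** Wide networks follow their linearization (Jacot et al., 2018; Lee et al., 2019), because their Hessian has small operator norm near initialization (Liu et al., 2020). Sun and Raskutti (2026) handle non-random starting points by placing them inside a larger ball around a random one. We use this device to control gradient descent from every point of a neighborhood. These results control outputs and Euclidean distances, whereas total variation controls every statistic of the weights.

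**Distributions in weight space.** The closest earlier result is Bayesian. Hron et al. (2022) prove that the posterior of a wide network converges to the prior after a reparameterization of the last layer. We obtain a counterpart for gradient descent, with a different limit. For linear models, gradient descent from a Gaussian start samples the noiseless posterior exactly (Matthews et al., 2017). Clerico et al. (2025) express the density of gradient descent through Hessians along its trajectory. For wide networks, they bound one term by $O_p(\sqrt n)$ and argue heuristically that it is $O_p(1)$, and their bound diverges as training converges. Our change of variables belongs to the classical theory of nonlinear transformations of Gaussian measures (Ramer, 1974; Üstünel and Zakai, 2000), where divergence-free fields and nilpotent derivatives are familiar sources of measure-preserving maps.

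**Transfer and reconstruction.** Yang and Hu (2021) show that pretraining in the kernel limit does not help subsequent SGD with a new head. We extend this conclusion to every downstream algorithm, for the networks considered here. Haim et al. (2022) reconstruct training data from weights, and Loo et al. (2024) prove that reconstruction succeeds at infinite width when the initialization is known. We study a secret initialization, against the informed adversary of Balle et al. (2022).

## 3 Basic Setup and Preliminaries

### 3.1 Statistical framework

The data are unit vectors $x_1,\dots,x_N\in\mathbb R^d$ and labels $y\in[-1,1]^N$. We write $\gamma$ for the standard Gaussian measure on parameter space. For random elements $X,X'$, set
$$\mathrm{TV}(X,X')=\sup_E|\mathbb P(X\in E)-\mathbb P(X'\in E)|.$$
Two sequences of laws are *mutually contiguous* if a sequence of events has vanishing probability under one exactly when it does under the other. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The Jacobian in the parameters is denoted by $D$.

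### 3.2 Network structure

The parameters are $\theta=(W,a)$ with $W=(W^1,\dots,W^L)$. Here $W^1\in\mathbb R^{n\times d}$, $W^l\in\mathbb R^{n\times n}$ for $l\ge2$, and $a\in\mathbb R^n$. With $V^l=W^l/\sqrt n$ for $l\geq 2$, the network is
$$h^1=W^1x,\qquad g^l=\phi(h^l),\qquad h^{l+1}=V^{l+1}g^l,\qquad f(\theta,x)=a\cdot g^L/\sqrt n .$$
Write $f_i=f(\cdot,x_i)$, $F=(f_1,\dots,f_N)^\top$ and $J=DF$. Gradient descent trains all layers:
$$\theta_0\sim\gamma,\qquad \theta_{k+1}=\theta_k-\eta J(\theta_k)^\top(F(\theta_k)-y).$$
We write $\theta_k=(W_k,a_k)$ and $\theta_\infty=\lim_k\theta_k$, with $\theta_\infty=\theta_0$ if the limit does not exist.

### 3.3 Gaussian divergence and feedback features

The Gaussian divergence of a vector field, and the associated Ornstein–Uhlenbeck operator, are
$$\delta(u)=\theta\cdot u-\operatorname{tr}Du,\qquad \mathcal N\psi=\delta(\nabla\psi)=\theta\cdot\nabla\psi-\Delta\psi .$$
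Define the *feedback features* $q^l=g^l+\mathcal Ng^l$, coordinate by coordinate. Put $m^l=\mathcal Nh^l$, $P^l=Dh^l(Dh^l)^\top$ and $\Phi^l=\operatorname{diag}\phi'(h^l)$. Then $m^1=h^1$, $P^1=I$, and the chain rule gives
$$\begin{aligned}
q^l&=\phi(h^l)+\phi'(h^l)\odot m^l-\phi''(h^l)\odot\operatorname{diag}P^l,\\
m^{l+1}&=V^{l+1}q^l,\qquad P^{l+1}=\tfrac1n|g^l|^2I+V^{l+1}\Phi^lP^l\Phi^l(V^{l+1})^\top .
\end{aligned}\tag{1}$$
For one hidden layer, $q^1=\phi(h)+h\phi'(h)-\phi''(h)$.

Let $G,Q\in\mathbb R^{N\times n}$ have rows $g^L(x_i)/\sqrt n$ and $q^L(x_i)/\sqrt n$. Neither depends on $a$, and
$$F=Ga,\qquad \mathcal NF=Qa.\tag{2}$$

### 3.4 Kernels and the last-layer twin

The mean NTK and the mean feature kernel at width $n$ are
$$K=\mathbb E_\gamma[JJ^\top],\qquad \Sigma=\mathbb E_\gamma[GG^\top]\preceq K.$$
The *twin* $\tilde\theta_k=(W_0,\tilde a_k)$ leaves the hidden layers at initialization. Starting from $\tilde a_0=a_0$, it is defined by
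$$\tilde a_{k+1}=\tilde a_k-\eta Q^\top(G\tilde a_k-y),\qquad \tilde a_\infty=a_0+Q^\top(GQ^\top)^{-1}(y-Ga_0).\tag{3}$$
We set $\tilde a_\infty=a_0$ if $GQ^\top$ is singular. Ordinary last-layer training would have $G^\top$ in place of $Q^\top$.

## 4 Theoretical Guarantees

We first state the splitting of the gradient. We then give the law of the hidden layers, followed by the law of the whole network.

### 4.1 Assumptions

**Assumption 4.1.** The activation $\phi$ is $C^4$, and its derivatives of orders one to four are bounded.

Examples are tanh, softplus, GELU and SiLU.

**Assumption 4.2.** We have $\lambda I\preceq K\preceq\eta^{-1}I$, with $\lambda,\eta\in(0,1]$.

These are the usual conditions for convergence of gradient descent. Throughout, $C$ and $c$ are positive constants that depend only on $\phi$ and $L$. For $n\ge3$ we set
$$\Gamma=\frac{N\log n}{\eta\lambda},\qquad \varepsilon_n=\frac{C\,\Gamma^C}{\sqrt n}.$$

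### 4.2 The law of the trained weights

Let $\hat q_i=(0,\,q^L(x_i)/\sqrt n)$. This vector field moves only the last layer.

**Lemma 1 (Splitting of the gradient).** *Under Assumptions 4.1 and 4.2, the field $u_i=\nabla f_i-\hat q_i$ satisfies $\delta(u_i)=0$, and $\mathbb E_\gamma[GQ^\top]=K$. With probability at least $1-1/n$, we have $|u_i\cdot\nabla f_j|\le\varepsilon_n$ for all $i,j$.*

**Theorem 1 (Hidden layers).** *Under Assumptions 4.1 and 4.2, for every $k\in\mathbb N\cup\{\infty\}$,*
$$\mathrm{TV}(W_k,W_0)\le\varepsilon_n .$$

**Theorem 2 (All weights).** *Under the same assumptions,*
$$\mathrm{TV}(\theta_\infty,\tilde\theta_\infty)\le\varepsilon_n .$$
*If also $\eta\|K\|\le1/2$, then for every finite $k$,*
$$\mathrm{TV}(\theta_k,\tilde\theta_k)\le(1-\eta\|K\|)^{-k}\varepsilon_n .$$

*Proof sketch.* There are four steps.

1. Near a set of typical initializations, the fields $\nabla f_i$ and $\hat q_i$ vary slowly. So do their Jacobians, even in Frobenius norm.
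2. As a function of its starting point, gradient descent is $\theta\mapsto\theta+\sum_i\alpha_i\nabla f_i$, with $\alpha$ affine in $F(\theta)$. The error is small, and so is the Frobenius norm of its Jacobian.
3. After training, we subtract $\sum_i\alpha_i\hat q_i$, which changes only the last layer. The combined map is $T\approx\mathrm{id}+\sum_i\alpha_iu_i$. Its displacement has order one, but Lemma 1 makes both the linear and the quadratic terms of its log-density negligible. Thus $T$ almost preserves $\gamma$.
4. The hidden layers of $T(\theta_0)$ are the trained ones. At convergence, the twin started from $T(\theta_0)$ returns exactly $\theta_\infty$.

Appendix A gives the complete proofs. ∎

**Remark 4.1.** The twin agrees with the trained network in law, and not seed by seed. At convergence, Lemma 4 gives $|W_\infty-W_0|^2\approx\alpha^\top(K-\Sigma)\alpha$ with $\alpha=K^{-1}(y-F(\theta_0))$. This is typically of order one.

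**Remark 4.2 (The exponent in Theorem 1 is optimal).** Take $\phi(z)=z$, $L=N=d=1$, $x_1=1$, $y=0$ and $\eta=1/2$, so that $K=2$. With $f$ evaluated at $\theta_0$, one step gives
$$|W_1|^2=|W_0|^2-f^2\big(1-|a_0|^2/(4n)\big).$$
Let $\zeta(W)=(|W|^2-n)/\sqrt n$. The pair $(\zeta(W_0),f)$ converges to independent centered Gaussians of variances $2$ and $1$, with bounded moments. Taylor's formula yields
$$\sqrt n\,\mathbb E[\sin\zeta(W_1)-\sin\zeta(W_0)]\to-\tfrac34e^{-1}.$$
Hence $\mathrm{TV}(W_1,W_0)\ge c/\sqrt n$ for large $n$.

## 5 Specific Settings

We apply the theorems to three questions. The proofs are in Appendix B.

### 5.1 Transfer from a pretrained backbone

A common way to reuse a network is to discard its head and keep some or all of its hidden layers.

**Corollary 1.** *Let the pretraining run satisfy Assumptions 4.1 and 4.2. For every $k\le\infty$, every fixed downstream dataset $S'$ and every randomized algorithm $\mathcal A$,*
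$$\mathrm{TV}\big(\mathcal A(W_k,S'),\ \mathcal A(W_0,S')\big)\le\varepsilon_n .$$

The algorithm may prune, use large learning rates, or spend unlimited computation.

### 5.2 Gradient descent and Bayesian sampling

Let $\Pi$ be the following law. Draw $W$ from the prior, and then draw $a\sim N(0,I)$ conditioned on $Ga=y$ (arbitrarily if $G$ is rank deficient). This is the noiseless version of the wide posterior described by Hron et al. (2022).

**Corollary 2.** *Wherever $GQ^\top$ is invertible, the law of $\tilde\theta_\infty$ has density*
$$\frac{|\det GQ^\top|}{\sqrt{\det GG^\top\,\det QQ^\top}}\;\exp\Big(\tfrac12(\mathcal NF)^\top(QQ^\top)^{-1}\mathcal NF-\tfrac12y^\top(GG^\top)^{-1}y\Big)\tag{4}$$
*with respect to $\Pi$. Suppose that Assumptions 4.1 and 4.2 hold and $\Sigma\succeq\lambda I$, with $N,\eta,\lambda$ fixed. Then the law of $\theta_\infty$ and $\Pi$ are mutually contiguous as $n\to\infty$.*

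Thus a property holds with probability tending to one after gradient descent exactly when it does under $\Pi$. For deep linear networks $Q=(L+1)G$, and (4) equals one.

### 5.3 Reconstruction from an interpolating network

Let the records $z_i=(x_i,y_i)$ be i.i.d. The adversary knows $S_-=(z_1,\dots,z_{N-1})$ and observes the converged weights to precision $\sigma\in(0,1]$. We model the observation as $\theta_\infty+\sigma\xi$, with an independent $\xi\sim\gamma$. Let $\pi_0$ be the probability that the data violate $\lambda I\preceq\Sigma$ or $K\preceq\eta^{-1}I$.

**Corollary 3.** *Under Assumption 4.1, the joint law of the data and the observation is within $\pi_0+\varepsilon_n$ in total variation of a law under which*
$$I(z_N;\ \mathrm{observation}\mid S_-)\le\log(1/\sigma)+C/\lambda^2 .$$
*If the inputs are uniform on the sphere, then every unit-vector estimate $\hat x$ based on $S_-$ and the observation satisfies*
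$$\mathbb E(\hat x\cdot x_N)^2\le\frac4d\Big(\log\frac1\sigma+\frac C{\lambda^2}\Big)+\pi_0+\varepsilon_n .$$

For example, let $\phi$ be non-polynomial, let $N\le d^s$ for a fixed $s$, and take $\eta=c/N$. Then $\lambda$ can be chosen independent of $d$ (Appendix B.3). The bound tends to zero as $n\to\infty$ and then $d\to\infty$, even if $\sigma=e^{-o(d)}$.

## 6 Practical Insights

### 6.1 Resetting the head removes the data

Replace the last layer by fresh Gaussian weights. By Theorem 1, the result is within $\varepsilon_n$ of an untrained network. A measured benefit from a pretrained backbone is therefore evidence that pretraining was outside our assumptions, however the backbone was used afterwards.

### 6.2 What a white-box audit should compute

Consider two candidate datasets. Given $W$, the component of $\tilde a_\infty$ orthogonal to the rows of $G$ and $Q$ for both datasets is standard Gaussian and independent of the remaining component. By (2) and Theorem 2, a nearly optimal test between the datasets needs the head only through $f(x)$ and $\mathcal Nf(x)$ at the candidate inputs. Under the Gibbs model of Sablayrolles et al. (2019), the loss alone suffices. Gradient descent adds one statistic per input, $\theta\cdot\nabla f-\Delta f$.

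## 7 Discussion

We have identified the law of the weights of a trained wide network in the kernel regime. The motion of the hidden layers affects the predictions, yet it is statistically equivalent to an explicit motion of the head.

The result has limits. It concerns the squared loss and smooth activations, and we make no claim for ReLU. The required width is a polynomial in $N/(\eta\lambda)$ whose degree we have not optimized. For finite stopping times beyond order $\log n$, we determine only the law of the hidden layers. The corresponding problem in feature-learning parameterizations remains open.

## Appendix A: Theoretical Results

### A.1 Proof overview and conventions

Sections A.2–A.5 carry out the four steps of the sketch.

The symbol $\Lambda$ denotes a bound of the form $C\Gamma^C$, and $\varepsilon$ denotes $\Lambda/\sqrt n$. Both may change from line to line, and neither depends on $k$. We may assume that $n$ exceeds any fixed bound $C\Gamma^C$, since otherwise the conclusions are trivial after enlarging $C$. In particular, $n$ and $\Gamma\ge\log n$ are large.

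We write $B^r$ for the open $r$-neighborhood of a set $B$, and fix $R=\Gamma^8$. We use three standard Gaussian facts.

- **(G1)** A bounded Lipschitz field $e$ satisfies $\mathbb E\,\delta(e)^2\le\mathbb E|e|^2+\mathbb E\|De\|_F^2$ (Nualart, 2006, Proposition 1.3.1).
- **(G2)** A Borel set $B$ satisfies $\gamma(B)(1-\gamma(B^r))\le e^{-r^2/4}$ (Maurey, 1991).
- **(G3)** A standard Gaussian $n\times n$ matrix has norm above $2\sqrt n+t$ with probability at most $e^{-t^2/2}$.

### A.2 Local regularity

Define backward vectors by $b^L=a$, $c^l=\phi'(h^l)\odot b^l$ and $b^l=(V^{l+1})^\top c^{l+1}$. The blocks of the gradient are
$$\nabla_af=\frac{g^L}{\sqrt n},\qquad \nabla_{W^1}f=\frac{c^1}{\sqrt n}\otimes x,\qquad \nabla_{W^l}f=\frac{c^l}{\sqrt n}\otimes\frac{g^{l-1}}{\sqrt n}\quad(l\ge2).\tag{5}$$
By (1) and (5), each of
$$|g^l|/\sqrt n,\qquad |q^l|/\sqrt n,\qquad \|P^l\|,\qquad |\nabla f|\tag{6}$$
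is bounded by a fixed polynomial in $|h^1|/\sqrt n$, the norms $\|V^j\|$, and $|a|/\sqrt n$. Only the layers on which the quantity depends occur in its bound. So the quantities (6) have moments of every fixed order bounded by constants.

Let $A_0$ be the set on which, for all layers and all training inputs,
$$\|V^l\|,\ \frac{|h^1|}{\sqrt n},\ \frac{|a|}{\sqrt n}\le3,\qquad |h^l|_\infty,\ |m^l|_\infty,\ |b^l|_\infty,\ |f|\le\log^2n .$$
The first group fails with probability at most $CNe^{-cn}$. Given the earlier layers, $f$ and the coordinates of $h^l$ and $m^l$ are centered Gaussians. Given $W$, so are the coordinates of $b^l$. Their variances are at most $C$ when the conditioned layers satisfy the first group. A union bound gives $\gamma(A_0^c)\le n^{-2}$. Since $R\le\sqrt n$, the quantities (6) are at most $C$ on $A_0^R$.

For a $C^2$ map $z$ into a Euclidean space, let
$$\|D^2z\|_*=\sup_{|w|=1}\|\partial_wDz\|_F .$$
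When $z$ is matrix valued, its derivatives are measured with the Frobenius norm on the target. Call $u$ *flat* if, on $A_0^R$,
$$|u|+\|Du\|_F\le\Lambda,\qquad \|Du\|+\|D^2u\|_*\le\varepsilon .$$

**Lemma 2.** *The fields $\nabla f_i$, $\hat q_i$ and $\hat g_i=(0,g^L(x_i)/\sqrt n)$ are flat.*

*Proof.* All bounds are on $A_0^R$. Below, $w$ is a unit vector and $\partial_t$ ranges over the coordinate derivatives. Call an $\mathbb R^n$-valued map $z$ *tame* if $|z|_\infty$, $\|Dz\|$ and $\|D^2z\|_*$ are at most $\Lambda$. The maps $h^1$ and $a$ are tame. We record three closure rules.

(a) Sums and coordinatewise products of tame vectors are tame. So is $\psi(z)$, if $z$ is tame and $\psi',\psi''$ are bounded. This follows from the product and chain rules, together with
$$\|\operatorname{diag}(\partial_wz)\,Dz'\|_F\le|\partial_wz|\,\|Dz'\| .$$

(b) Let $V$ be some $V^l$ or its transpose. Then $\|\partial_wV\|_F\le n^{-1/2}$, and $\sum_t|(\partial_tV)\zeta|^2=|\zeta|^2$ for every vector $\zeta$. For tame $z$ we have $|z|\le\Lambda\sqrt n$, and
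$$\partial_w(Vz)=(\partial_wV)z+V\partial_wz,\qquad \partial_t\partial_w(Vz)=\partial_tV\,\partial_wz+\partial_wV\,\partial_tz+V\partial_t\partial_wz .$$
Hence $\|D(Vz)\|$ and $\|D^2(Vz)\|_*$ are at most $\Lambda$. If also $|Vz|_\infty\le\Lambda$ on $A_0$, integration along a segment of length at most $R$ shows that $Vz$ is tame.

(c) Call an $n\times n$ matrix-valued map $M$ *tame* if $\|M\|$, $\|DM\|$ and $\|D^2M\|_*$ are at most $\Lambda$, and
$$\sum_t\big(|(\partial_tM)\zeta|^2+|(\partial_tM)^\top\zeta|^2\big)\le\Lambda|\zeta|^2\quad\text{for all }\zeta .$$
Sums, transposes and products of tame matrices are tame. For a product $MM'$, the only terms that need comment are the mixed second derivatives. The last condition, applied column by column, gives
$$\sum_t\|\partial_tM\,\partial_wM'\|_F^2\le\Lambda\|\partial_wM'\|_F^2,$$
and the other mixed term is handled row by row.

The matrices $V^l$ are tame, and so is $\operatorname{diag}(z)$ for tame $z$. The diagonal of a tame matrix is a tame vector. Finally, $\frac1n|z|^2I$ is tame for tame $z$. Indeed, its diagonal is $\frac1n\mathbf 1\mathbf 1^\top(z\odot z)$, and averaging contracts both $|\cdot|$ and $|\cdot|_\infty$.

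Forward induction using (1) now shows that $h^l,g^l,P^l,m^l,q^l$ are tame. Backward induction gives the same for $b^l,c^l$. The bounds on $A_0$ needed in (b) are part of its definition.

If $z$ is tame, then $z/\sqrt n$ is flat, because $\|Dz\|_F\le\sqrt n\|Dz\|$. A tensor product of flat maps is flat by the product rule, the mixed term being
$$\sum_t|\partial_tu\otimes\partial_wu'|^2=\|Du\|_F^2\,|\partial_wu'|^2\le\varepsilon^2 .$$
The lemma follows from (5). ∎

Let $U$ be the matrix with columns $u_1,\dots,u_N$. The next lemma contains Lemma 1.

**Lemma 3.** *We have $\delta(u_i)=0$ and $\mathbb E[GQ^\top]=K$. There is a closed set $A\subseteq A_0$ with $\gamma(A^c)\le1/n$ such that, on $A^R$,*
$$\|JJ^\top-K\|_F+\|GQ^\top-K\|_F+\|GG^\top-\Sigma\|_F+\|JU\|_F\le\varepsilon .$$

*Proof.* Since $q^L$ does not depend on $a$, we have $\operatorname{tr}D\hat q_i=0$. By (2),
$$\delta(\hat q_i)=(Qa)_i=\mathcal Nf_i=\delta(\nabla f_i).$$
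Thus $\delta(u_i)=0$. All functions involved have polynomial growth, so Gaussian integration by parts gives $\mathbb E[\nabla f_j\cdot u_i]=\mathbb E[f_j\,\delta(u_i)]=0$. Because $JU=JJ^\top-GQ^\top$, we get $\mathbb E[GQ^\top]=K$.

Let $\zeta$ be an entry of $JJ^\top$, $GQ^\top$ or $GG^\top$, and let $\mu$ be a median of $\zeta$. Since $\zeta$ is an inner product of flat fields, $|\nabla\zeta|\le\varepsilon$ on $A_0^R$. The sets $A_0\cap\{\zeta\le\mu\}$ and $A_0\cap\{\zeta\ge\mu\}$ both have measure at least $1/4$. Applying (G2) to each shows that $|\zeta-\mu|\le\varepsilon$ outside a set of measure $8e^{-R^2/4}$.

By (6), $\mathbb E\zeta^2\le C$, and so $|\mu|\le C$. Cauchy–Schwarz on the exceptional set then gives $|\mathbb E\zeta-\mu|\le\varepsilon$. Let $A$ be the subset of $A_0$ on which all $3N^2$ entries are within $\varepsilon$ of their means. The gradient bound extends these estimates to $A^R$. ∎

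### A.3 Linearization of the training map

We now regard $\theta_k$ as a function of the starting point $\theta$. For a $C^1$ map $z$, write $[z]=|z|+\|Dz\|_F$, evaluated pointwise. Note that $[\beta z]\le[\beta][z]$ for scalar $\beta$. Define
$$B_k=\eta\sum_{j<k}(I-\eta K)^j,\qquad \alpha_k(\theta)=B_k(y-F(\theta)),$$
so that $\|B_k\|\le1/\lambda$.

**Lemma 4.** *For every $k\le\infty$, the map $\theta_k$ is $C^1$ on $A^{\Gamma^5}$ and takes values in $A^R$. On $A^{\Gamma^5}$ we have $F(\theta_\infty)=y$, $\|D\theta_k\|\le2$, and*
$$[\theta_k-\theta-J^\top\alpha_k]\le\varepsilon,\qquad [u\circ\theta_k-u]\le\varepsilon\quad\text{for flat }u .$$
*For finite $k$, the residual $r_k=F(\theta_k)-y$ satisfies $[r_k-(I-\eta K)^kr_0]\le\varepsilon$.*

*Proof.* On $A^R$ we have $\|J\|^2\le2/\eta$. On $A$ we have $|F-y|\le2\Gamma^2$. Hence $|r_0|\le4\Gamma^6$ whenever $\theta$ is within $\Gamma^5$ of a point $\theta^*\in A$.

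Write $J_j=J(\theta_j)$, and define $e_j$ by
$$r_{j+1}=(I-\eta K)r_j+e_j.\tag{7}$$
While the path stays in the ball of radius $R$ about $\theta^*$, Lemmas 2 and 3 give $|e_j|\le\varepsilon|r_j|$. Thus $|r_{j+1}|\le(1-\eta\lambda/2)|r_j|$. The path length, including the next step, is then at most
$$\eta\sqrt{2/\eta}\cdot\frac{2|r_0|}{\eta\lambda}\le12\Gamma^7 .$$
By induction, the path never leaves the ball.

Differentiating the update gives
$$D\theta_{j+1}=(I-\eta J_j^\top J_j-\eta H_j)D\theta_j,\qquad H_j=\sum_ir_{j,i}\nabla^2f_i(\theta_j).$$
Here $\|I-\eta J_j^\top J_j\|\le1$, $\|H_j\|\le\varepsilon|r_j|$ and $\|H_j\|_F\le\Lambda|r_j|$. Therefore $\|D\theta_j\|\le\prod_i(1+\varepsilon|r_i|)\le2$. Since $Dr_j=J_jD\theta_j$,
$$De_j=(J_{j+1}-J_j)D\theta_{j+1}+\eta(K-J_jJ_j^\top)Dr_j-\eta J_jH_jD\theta_j .$$
Using $\|J_{j+1}-J_j\|_F\le\varepsilon|r_j|$, we obtain $[e_j]\le\varepsilon[r_j]$. By (7),
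$$[r_j]\le\Lambda(1-\eta\lambda/2)^j,\qquad \sum_j[r_j]\le\Lambda,\qquad \sum_j[e_j]\le\varepsilon .$$
Also $[\theta_{j+1}-\theta_j]\le\Lambda[r_j]$. So the iterates and their Jacobians converge uniformly, $F(\theta_\infty)=y$, and $[\theta_k-\theta]\le\Lambda$ for all $k\le\infty$.

For flat $u$, we have $|u(\theta_k)-u(\theta)|\le\varepsilon$, and
$$D(u\circ\theta_k-u)=\big(Du(\theta_k)-Du(\theta)\big)+Du(\theta_k)(D\theta_k-I).$$
The first term has Frobenius norm at most $\varepsilon$, by the bound on $\|D^2u\|_*$. The second has Frobenius norm at most $\|Du(\theta_k)\|\,\|D\theta_k-I\|_F\le\varepsilon$.

Solving (7) gives the estimate for $r_k$, and also
$$\Big[\eta\sum_{j<k}r_j+\alpha_k\Big]\le\lambda^{-1}\sum_j[e_j]\le\varepsilon .$$
Finally, $\theta_k-\theta=-\eta\sum_{j<k}\sum_ir_{j,i}\nabla f_i(\theta_j)$. Replacing each $\nabla f_i(\theta_j)$ by $\nabla f_i(\theta)$ changes this by at most $\varepsilon\sum_j[r_j]$ in $[\cdot]$. This proves the remaining claim. ∎

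### A.4 Maps that almost preserve the Gaussian measure

**Lemma 5.** *Fix $k\le\infty$ and $\tau\ge n^{-1/2}$. Let $T$ be a measurable map of parameter space. Suppose that on $A^{\Gamma^5}$ it has the form $T=\mathrm{id}+U\alpha_k+e$, where $e$ is $C^1$ and $[e]\le\tau$. Then $\mathrm{TV}(T(\theta_0),\theta_0)\le\Lambda\tau$.*

*Proof.* In this proof $\varepsilon$ stands for $\Lambda\tau$, which we may assume is small. Write $\alpha=\alpha_k$ and $v=T-\mathrm{id}$. Then
$$Dv=X+Y+De,\qquad X=-UB_kJ,\qquad Y=\sum_i\alpha_iDu_i .$$
We have $\|X\|_F,\|Y\|_F\le\Lambda$ and $\|Y\|\le\varepsilon$. Because $\|JU\|_F\le\varepsilon$, both $\|X^2\|_F$ and $|\operatorname{tr}X^2|$ are at most $\varepsilon$. Also
$$|\operatorname{tr}XY|\le\|B_kJ\|_F\,\|Y\|\,\|U\|_F\le\varepsilon .$$
Consequently
$$\|(Dv)^2\|_F\le\varepsilon,\qquad \operatorname{tr}\big((Dv)^2\big)=\operatorname{tr}(Y^2)+O(\varepsilon).\tag{8}$$

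*Injectivity on $A$.* On $A$ we have $|u_i|\le C$ and $|\alpha|\le2\Gamma^3$, so $|v|<\Gamma^5/2$. Suppose $T(\theta)=T(\theta')$ with $\theta,\theta'\in A$. The segment between them lies in $A^{\Gamma^5}$, and along it $\|Dv-X(\theta)\|\le\varepsilon$ by flatness. The average $\bar X$ of $Dv$ over the segment therefore satisfies $\|\bar X^2\|<1$. Multiplying $(I+\bar X)(\theta'-\theta)=0$ by $I-\bar X$ gives $\theta'=\theta$.

*Change of variables.* By (8), $Dv$ has spectral radius below one, so $\det(I+Dv)>0$. Put
$$\rho=\det(I+Dv)\,e^{-\theta\cdot v-|v|^2/2}.$$
For every Borel set $E$, injectivity gives $\gamma(E)\ge\int_{A\cap T^{-1}E}\rho\,d\gamma$. Since $1-\rho\le|\log\rho|$,
$$\mathrm{TV}(T(\theta_0),\theta_0)\le\gamma(A^c)+\mathbb E\big[1_A|\log\rho|\big].\tag{9}$$

*Expansion of the density.* For $j\ge3$,
$$\big|\operatorname{tr}\big((Dv)^j\big)\big|\le\|(Dv)^2\|_F^{\lfloor j/2\rfloor}\max(1,\|Dv\|_F).$$
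The power series of $\log\det$, together with (8), gives
$$-\log\rho=\delta(U\alpha)+\delta(e)+\frac12\sum_{i,j}\alpha_i\alpha_j\big(u_i\cdot u_j+\operatorname{tr}(Du_jDu_i)\big)+O(\varepsilon).\tag{10}$$
The first term is small, because
$$\delta(U\alpha)=\sum_i\big(\alpha_i\delta(u_i)-\nabla\alpha_i\cdot u_i\big)=\operatorname{tr}(B_kJU)=O(\varepsilon).$$
For the quadratic term, set $e_{ij}=(Du_j)u_i$. Direct differentiation gives the identity
$$u_i\cdot\nabla\delta(u_j)=u_i\cdot u_j+\operatorname{tr}(Du_jDu_i)+\delta(e_{ij}).$$
Its left side is zero. So the parenthesis in (10) equals $-\delta(e_{ij})$. Moreover, $De_{ij}=\partial_{u_i}Du_j+Du_jDu_i$, and flatness gives $[e_{ij}]\le\varepsilon$.

*The remaining divergences.* Let $\chi=(1-\operatorname{dist}(\cdot,A^1))_+$, and let $e'$ be $e$ or one of the $e_{ij}$. The field $\chi e'$, extended by zero, is bounded and Lipschitz, and it agrees with $e'$ near $A$. By (G1),
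$$\mathbb E\big[1_A|\delta(e')|\big]\le\big(\mathbb E\,\delta(\chi e')^2\big)^{1/2}\le\varepsilon .$$
Since $|\alpha|\le\Lambda$ on $A$, substituting (10) into (9) completes the proof. ∎

### A.5 Main results

**Proof of Theorem 1.** Define
$$T=\theta_k-\sum_i\alpha_{k,i}\,\hat q_i\circ\theta_k.\tag{11}$$
By Lemma 4, $T=\mathrm{id}+U\alpha_k+e$ on $A^{\Gamma^5}$, with $[e]\le\varepsilon$. Lemma 5 gives $\mathrm{TV}(T(\theta_0),\theta_0)\le\varepsilon$. The hidden layers of $T(\theta_0)$ are exactly $W_k$. ∎

**Proof of Theorem 2.** Let $\Psi_k$ be the map $\theta_0\mapsto\tilde\theta_k$ defined by (3). It suffices to find a map $T$ covered by Lemma 5 with $\Psi_k\circ T=\theta_k$ on $A$. Indeed, we then have
$$\mathrm{TV}(\theta_k,\tilde\theta_k)\le\gamma(A^c)+\mathrm{TV}(T(\theta_0),\theta_0).$$
In what follows, $G$, $Q$ and $M=GQ^\top$ are evaluated at $W_k$. Lemmas 2–4 give $[M-K]\le\varepsilon$, so $M$ is invertible.

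For $k=\infty$, take $T$ from (11). Its last layer is $a_\infty-Q^\top\alpha_\infty$. Since $Ga_\infty=y$, the map $\Psi_\infty$ adds $Q^\top M^{-1}M\alpha_\infty$ to this vector and returns $\theta_\infty$.

For finite $k$, put $\varkappa=(1-\eta\|K\|)^{-1}\le2$. We may assume $\varkappa^k\le\sqrt n$, which implies $k\le\Gamma$. Define
$$\beta=-\eta\sum_{j=1}^k(I-\eta M)^{-j}r_k,\qquad T=\theta_k-\sum_i\beta_i\,\hat q_i\circ\theta_k .$$
The residual at $T(\theta)$ is $r_k-M\beta=(I-\eta M)^{-k}r_k$. Each step of (3) multiplies the residual by $I-\eta M$. Hence $k$ steps add $Q^\top\beta$ to the last layer, and $\Psi_k\circ T=\theta_k$.

A Neumann series gives $[(I-\eta M)^{-1}-(I-\eta K)^{-1}]\le\varepsilon$. Telescoping the powers and using $k\le\Gamma$, we get
$$[(I-\eta M)^{-j}-(I-\eta K)^{-j}]\le\varkappa^k\varepsilon\qquad(j\le k).$$
Also $\eta\sum_{j=1}^k(I-\eta K)^{k-j}=B_k$. With the estimate for $r_k$ in Lemma 4, this gives $[\beta-\alpha_k]\le\varkappa^k\varepsilon$. So Lemma 5 applies with $\tau=\varkappa^k\varepsilon$. ∎

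## Appendix B: Proofs for the Specific Settings

Let $\mathcal W$ be the set of hidden weights for which the rows of $G$ and $Q$ have norm at most $C$ and
$$\|GQ^\top-K\|_F+\|GG^\top-\Sigma\|_F\le\varepsilon .$$
By Lemma 3, $\mathcal W$ has probability at least $1-1/n$. Write $M=GQ^\top$ and $\tilde\alpha=M^{-1}(y-Ga_0)$. For $W\in\mathcal W$,
$$\mathbb E\big[|\tilde\alpha|^2\mid W\big]\le4\lambda^{-2}\big(|y|^2+\|G\|_F^2\big)\le CN/\lambda^2.\tag{12}$$

### B.1 Proof of Corollary 1

A randomized map cannot increase total variation. Apply this to Theorem 1. ∎

### B.2 Proof of Corollary 2

Fix $W$ with $M$ invertible. Every $a_0$ has a unique representation $a-Q^\top\alpha$ with $Ga=y$, and then $a=\tilde a_\infty$. Relative to surface measure on $\{Ga=y\}$ times $d\alpha$, this parameterization has Jacobian $|\det M|/\sqrt{\det GG^\top}$. The surface density of $\tilde a_\infty$ is therefore
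$$(2\pi)^{-n/2}e^{-|a|^2/2}\frac{|\det M|}{\sqrt{\det GG^\top}}\int_{\mathbb R^N}e^{\alpha\cdot Qa-\alpha^\top QQ^\top\alpha/2}\,d\alpha .$$
The surface density under $\Pi$ is
$$(2\pi)^{-(n-N)/2}\exp\big(-\tfrac12|a|^2+\tfrac12y^\top(GG^\top)^{-1}y\big).$$
Evaluating the integral and using (2) gives (4).

Now fix $N,\eta,\lambda$. Both laws give $\mathcal W$ probability tending to one. On $\mathcal W$, the density (4) is bounded below by a positive constant independent of $n$. This gives one direction of contiguity.

For the other direction, the determinant ratio in (4) is at most one, by Cauchy–Binet and Cauchy–Schwarz. So the log-density is at most half the squared length of the projection of $\tilde a_\infty$ onto the row space of $Q$. Given $W\in\mathcal W$, this bound has mean at most $N+\mathbb E[|Q^\top\tilde\alpha|^2\mid W]$, which is bounded by (12). The density is thus bounded in probability under the law of the twin. Theorem 2 transfers both conclusions to $\theta_\infty$. ∎

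### B.3 Proof of Corollary 3

**Reduction to a rank-one perturbation.** Let $S$ be the dataset. Let $\mathcal G$ be the event that $S$ satisfies the two spectral conditions and $W_0\in\mathcal W$. This event is invariant under permutations of the records. At a total cost of $\pi_0+\varepsilon_n$, we may replace $\theta_\infty$ by the twin and redefine the observation off $\mathcal G$. We may also reveal $W=W_0$ exactly.

Let $G_-,Q_-,y_-$ correspond to the first $N-1$ records, and let $g,q$ be the last rows of $G,Q$. Let $P_\perp$ be the orthogonal projection onto $\ker G_-$. Define
$$\Psi_-(a)=a+Q_-^\top(G_-Q_-^\top)^{-1}(y_--G_-a),$$
with $\Psi_-=\mathrm{id}$ if the inverse does not exist. The inverse exists on $\mathcal G$. Set
$$o_0=a_0+\sigma P_\perp\xi_a,\qquad o=o_0+1_{\mathcal G}\,\tilde\alpha_Nq,$$
where $\xi_a$ is the last-layer block of $\xi$. On $\mathcal G$ we have $\tilde a_\infty=\Psi_-(a_0+\tilde\alpha_Nq)$, and therefore
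$$\tilde a_\infty+\sigma\xi_a=\Psi_-(o)+\sigma(I-P_\perp)\xi_a .$$
We use the right side as the observed last layer off $\mathcal G$ as well. Given $(S_-,W)$, it is a randomized function of $o$. Moreover, $W$ is independent of $S$, and the conditional law of $o_0$ does not depend on $z_N$. The mutual information is thus at most the mean of $\mathrm{KL}(o\,\|\,o_0)$, where both laws are conditional on $(S,W)$. This divergence is zero off $\mathcal G$.

**The divergence on $\mathcal G$.** Fix $(S,W)\in\mathcal G$. Let $\omega^\top$ be the last row of $M^{-1}G$, so that $\tilde\alpha_N=\bar\alpha-\omega\cdot a_0$ for a constant $\bar\alpha$. Put $\nu^2=\mathbb E\tilde\alpha_N^2\ge|\omega|^2$. Then
$$\omega\cdot q=1,\qquad \omega\cdot o=\bar\alpha+\sigma\,\omega\cdot P_\perp\xi_a,\qquad |P_\perp\omega|=|(M^{-1})_{NN}|\,|P_\perp g|\ge c\sqrt\lambda .$$
The last bound uses $(M^{-1})_{NN}\ge1/K_{NN}-\varepsilon\ge c$ and $|P_\perp g|^2\ge\lambda_{\min}(GG^\top)\ge\lambda/2$.

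Let $\mathsf h$ denote differential entropy, and let $\Omega=I+\sigma^2P_\perp$ be the covariance of $o_0$. Then
$$\mathrm{KL}(o\,\|\,o_0)=\tfrac12\mathbb E\big[o^\top\Omega^{-1}o-o_0^\top\Omega^{-1}o_0\big]+\mathsf h(o_0)-\mathsf h(o).$$
By Cauchy–Schwarz, the first term is at most $\nu|q|+\nu^2|q|^2/2$.

For the entropies, use as linear coordinates the projection onto $q^\perp$ and the inner product with $\omega$. The vectors $o$ and $o_0$ have the same projection. Since conditioning reduces entropy,
$$\mathsf h(o_0)-\mathsf h(o)\le\mathsf h(\omega\cdot o_0)-\mathsf h(\sigma\,\omega\cdot P_\perp\xi_a\mid o_0)\le\log\frac{2\nu}{\sigma|P_\perp\omega|}.$$
Here the first Gaussian variance is at most $2\nu^2$, and the second equals $\sigma^2|P_\perp\omega|^2/(1+\sigma^2)$. Hence
$$\mathrm{KL}(o\,\|\,o_0)\le\log(1/\sigma)+\tfrac12\log(1/\lambda)+C(1+\nu^2).$$
Exchangeability of the records and (12) give $\mathbb E[1_{\mathcal G}\nu^2]\le C/\lambda^2$. This proves the information bound.

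**Uniform inputs.** For a fixed unit vector $\hat x$, the even moments of $\sqrt d\,\hat x\cdot x_N$ are at most those of a standard Gaussian. Thus $\mathbb E\exp\big(d(\hat x\cdot x_N)^2/4\big)\le\sqrt2$. Under the modified law, the Donsker–Varadhan inequality gives
$$\tfrac d4\,\mathbb E(\hat x\cdot x_N)^2\le I(z_N;\mathrm{observation}\mid S_-)+\log\sqrt2 .$$
Since $(\hat x\cdot x_N)^2\le1$, returning to the original law adds at most $\pi_0+\varepsilon_n$. ∎

**The example after Corollary 3.** By (6), $K\preceq CN\,I$, so $\eta=c/N$ is admissible. As $n\to\infty$, the law of large numbers applied layer by layer, together with the moment bounds in (6), shows that $\Sigma$ converges to the compositional kernel of the network. This kernel has entries $\sum_j\kappa_j(x_i\cdot x_{i'})^j$, with coefficients $\kappa_j\ge0$ that do not depend on $d$ (Daniely et al., 2016). Infinitely many of them are positive when $\phi$ is not a polynomial, because its Hermite expansions do not terminate.

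Choose $j>2s$ with $\kappa_j>0$. With probability tending to one as $d\to\infty$,
$$\max_{i\ne i'}|x_i\cdot x_{i'}|=O\big(\sqrt{\log d/d}\big).$$
Each term of the series is a positive semidefinite matrix. Gershgorin's theorem applied to the $j$th term bounds the limiting matrix below by $\kappa_jI/2$. With $\lambda=\min(1,\kappa_j/4)$, it follows that $\lim_{d\to\infty}\limsup_{n\to\infty}\pi_0=0$.
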